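# The Computational Price of Agenda Separability in Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agenda separability requires a judgment aggregation rule to treat logically independent sub-agendas separately. It was proposed as a weakening of independence that avoids dictatorship and can simplify computation. We ask which agenda separable rules run in polynomial time. When issues are arbitrary propositional formulas, we show, for any fixed number of agents and any fixed integrity constraint, that outcome determination is NP-hard for every agenda separable rule that is neither dictatorial nor imposed. No other axiom is assumed.

We then turn to binary aggregation, where consistency is easy to check, and to resolute rules that depend only on the profile, the feasible set and the order of the issues. Under the randomised exponential time hypothesis, every such rule that is agenda separable and runs in polynomial time has an agent $c$ and a constant $d$ such that $c$ decides every issue occurring in at least $d$ equivalent copies. Unless $\mathsf{NP}=\mathsf{RP}$, none of these rules is anonymous (for at least two agents) or majority-preserving (for at least three).

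## 1 Introduction

A judgment aggregation rule turns the opinions of several agents on logically connected issues into a consistent collective opinion. The simplest rules decide each issue from the opinions on that issue alone. On sufficiently rich agendas this property, called *independence*, leaves only degenerate rules [6, 19].

Lang, Slavkovik and Vesic [16] introduced a weaker property, *agenda separability*: when two parts of the agenda are logically independent, the rule must give the same result as if it were applied to each part. They showed that the median rule, the ranked agenda rule and several others have this property, so it does not force dictatorship. They also observed that it makes rules easy to compute on agendas that split into small parts without common atoms.

It is natural to ask whether one rule can have both advantages on all agendas. *Is there a non-degenerate agenda separable rule that runs in polynomial time?*

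The literature does not settle this. Hardness is known for the standard rules [15, 8, 4]; see Endriss et al. [9] for a comprehensive account and de Haan [3] for tractable constraint languages. These results leave room for a new rule. Good polynomial-time rules do exist if separability is not required, for instance those that select a most representative agent [10]. What is needed is a lower bound derived from the axiom itself. Dong [7] recently proved a bound of this kind for two axioms of multiwinner voting.

We show that the answer is no, unless $\mathsf P=\mathsf{NP}$. When issues are arbitrary formulas, an agenda separable rule with polynomial-time outcome determination either copies a fixed agent or ignores all agents (Theorem 1). The rule may depend on the syntax of the formulas in any way. Independence implies agenda separability for resolute rules [16, Proposition 1], and our result gives the converse for tractable rules.

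One might suspect that this happens only because consistency is hard to check. We therefore also study binary aggregation [13], where it is easy, for rules that depend only on the profile, the feasible set and the order of the issues. Here a polynomial-time separable rule can start from the ballot of one agent and improve it by small steps. Under the randomised exponential time hypothesis, every resolute polynomial-time separable rule has such a privileged agent, who decides all sets of issues that cannot be changed in small steps (Theorem 2). The weaker assumption $\mathsf{NP}\neq\mathsf{RP}$ already excludes anonymity and majority-preservation for these rules (Theorem 3).

Section 2 gives the definitions, and Section 3 explains the main idea on an example. Sections 4 and 5 treat formula agendas and binary aggregation. Section 6 discusses the results.

## 2 Preliminaries

We fix a number $n\ge2$ of agents, a countably infinite set of atoms, and a consistent formula $\Gamma$, the *integrity constraint*. An *issue* is a pair $\varphi,\neg\varphi$, where $\varphi$ is neither a tautology nor a contradiction. We denote it by $\pm\varphi$. An *agenda* $\mathcal A$ is a finite union of issues. A *judgment set* $J\subseteq\mathcal A$ is *complete* if it contains a member of each issue, and *consistent* if $J\cup\{\Gamma\}$ is satisfiable. The complete and consistent sets form $\mathcal J_{\mathcal A}$. For a valuation $v\models\Gamma$, let $\mathcal A(v)\in\mathcal J_{\mathcal A}$ be the set of formulas of $\mathcal A$ true at $v$.

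A *profile* is a tuple $P=\langle J_1,\dots,J_n\rangle\in\mathcal J_{\mathcal A}^n$ of *ballots*, and $(\mathcal A,P)$ is an *instance*. A *rule* $R$ assigns to each instance a non-empty set $R(\mathcal A,P)\subseteq\mathcal J_{\mathcal A}$ of *outcomes*. For a sub-agenda $\mathcal B$, we write $R(\mathcal B,P)$ for the outcomes on the restriction of $P$ to $\mathcal B$. A rule is

- *resolute* if there is always exactly one outcome;
- *anonymous* if permuting the agents never changes the outcomes;
- *dictatorial* if there is an agent $c$ with $R(\mathcal A,P)=\{J_c\}$ for all instances;
- *imposed* if there is a valuation $v\models\Gamma$ with $R(\mathcal A,P)=\{\mathcal A(v)\}$ for all instances.

A partition $\{\mathcal A_1,\mathcal A_2\}$ of $\mathcal A$ into sub-agendas is *independent* if $J^1\cup J^2$ is consistent for all $J^1\in\mathcal J_{\mathcal A_1}$ and $J^2\in\mathcal J_{\mathcal A_2}$.

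**Definition 1 (Agenda separability [16]).** A rule $R$ is *agenda separable* if, for every instance and every independent partition of its agenda,
$$R(\mathcal A,P)=\{J^1\cup J^2\mid J^1\in R(\mathcal A_1,P),\ J^2\in R(\mathcal A_2,P)\}.$$

We write the right-hand side as $R(\mathcal A_1,P)\times R(\mathcal A_2,P)$. We consider two computational problems.

- $\mathrm{Check}(R)$: given an instance and a complete judgment set $J$, decide whether $J$ is an outcome. The set $J$ is not promised to be consistent. This is a special case of the usual outcome determination problem, which asks whether some outcome contains a given set [3, 9].
- $\mathrm{Find}(R)$: given an instance, return some outcome.

For a resolute rule, $\mathrm{Check}(R)$ reduces to $\mathrm{Find}(R)$. The ballots are promised to be consistent. Our reductions can even supply a model of each ballot, so no hardness comes from validating the profile.

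A *randomised polynomial-time* algorithm must answer correctly with probability at least $2/3$. The *randomised exponential time hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error randomised algorithm decides 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$ [14, 5].

We use two published results.

**Fact 1** ([2, 18]). Let $k\ge1$ be a constant. Suppose that a polynomial-time algorithm, given $k$ formulas, always outputs a vector in $\{0,1\}^k$ different from the vector indicating which of them are satisfiable. Then $\mathsf P=\mathsf{NP}$.

**Fact 2** (Valiant and Vazirani [20]). A randomised polynomial-time procedure turns a formula $\varphi$ on $N$ variables into a formula $\chi$ on the same variables such that $\chi$ is unsatisfiable if $\varphi$ is, and otherwise $\chi$ has exactly one model with probability $\Omega(1/N)$. If additional variables are allowed, $\chi$ can be taken in 3-CNF.

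## 3 Hiding Dependence

Let $\Gamma=\top$ and $n=3$. Take a formula $\chi$ that does not contain the atoms $p,q,t$, and let
$$\delta=(p\wedge q)\oplus(t\wedge\chi),$$
where $\oplus$ is exclusive disjunction. Consider the following profile.

| | $p$ | $q$ | $\delta$ |
|---|:-:|:-:|:-:|
| $J_1$ | + | + | + |
| $J_2$ | + | − | − |
| $J_3$ | − | + | − |

Suppose that $R$ is agenda separable and follows the majority on agendas with a single issue. If $\chi$ is satisfiable, the three issues are independent, and the outcome must be $\{p,q,\neg\delta\}$. If $\chi$ is unsatisfiable, then $\delta$ is equivalent to $p\wedge q$. The profile is then the doctrinal paradox, and that set is inconsistent. So the outcome tells us whether $\chi$ is satisfiable.

This suggests that a fast rule, which cannot tell the two cases apart, will sometimes have to treat dependent issues as independent. The classical impossibility arguments should then apply to it. We now make this precise, with no assumption on how single issues are decided.

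## 4 Tractable Separable Rules

The first lemma is an impossibility result without unanimity, of a kind that goes back to Wilson [21]; see also [19, 11]. We claim no novelty for it and include a short proof.

**Lemma 1.** Let $|W|\ge3$ and $F:W^n\to W$. Suppose that for every $e\in W$, whether $F(w_1,\dots,w_n)=e$ depends only on $\{i\mid w_i=e\}$. Then $F$ is constant or a projection.

*Proof.* A *section* of $F$ is a map $g:W\to W$ obtained by fixing all arguments but one. We first show that a non-constant section is the identity.

If $g(a)\ne g(b)$, then $\{g(a),g(b)\}=\{a,b\}$. Indeed, if $e=g(a)$ were outside $\{a,b\}$, replacing $a$ by $b$ would not change the set of agents at $e$, so $g(b)=e$. The same argument applies to $g(b)$.

Now fix such a pair and take any $e\notin\{a,b\}$. The value $g(e)$ differs from one of $g(a),g(b)$, say from $g(a)$. Then $g(a)\in\{a,b\}\cap\{a,e\}$. Hence $g(a)=a$, $g(b)=b$ and $g(e)=e$.

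If $F$ is not constant, it has a non-constant section, say in the first argument. So $F(\cdot,u)$ is the identity for some $u\in W^{n-1}$. Let $u'$ result from changing one entry of $u$ from $a$ to $b$, and take $e\notin\{a,b\}$. For every $x$, the tuples $(x,u)$ and $(x,u')$ have the same agents at $e$. Thus $F(x,u')=e$ if and only if $x=e$. The section $F(\cdot,u')$ is therefore non-constant, hence the identity. Changing the entries one at a time shows that $F$ is the first projection. $\square$

**Theorem 1.** Fix $n$ and $\Gamma$, and let $R$ be an agenda separable rule that is neither dictatorial nor imposed. Then $\mathrm{Check}(R)$ is NP-hard. More precisely, satisfiability can be decided in polynomial time with a constant number of non-adaptive queries to $\mathrm{Check}(R)$, on agendas with a bounded number of issues.

*Proof.* We first select a finite set of instances that depends only on $R$. For each agent $c$, choose an instance with $R(\mathcal A,P)\ne\{J_c\}$. For each $v\models\Gamma$ there is an instance with $R(\mathcal A,P)\ne\{\mathcal A(v)\}$, and this inequality depends on only finitely many values of $v$. The models of $\Gamma$ form a compact space, so finitely many instances suffice for all $v$. Let $\mathcal F$ be the finite set of agendas of all the chosen instances.

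Let $V$ consist of the atoms of $\Gamma$, those of the agendas in $\mathcal F$, and two further atoms. Let $W$ be the set of models of $\Gamma$ over $V$, so that $|W|\ge4$. For $e\in W$, let $\alpha_e$ be the conjunction of the literals over $V$ that are true at $e$.

Given a formula $\chi$, define for each $e\in W$
$$\delta_e=\alpha_e\oplus(t_e\wedge\chi_e).$$
Here $t_e$ is a new atom and $\chi_e$ is a copy of $\chi$ on new atoms, with different new atoms for each $e$. Let $\mathcal D$ be the agenda with issues $\pm\delta_e$.

For $w=(w_1,\dots,w_n)\in W^n$, let $P_w$ be the profile in which agent $i$ judges according to $w_i$, with all new atoms false. In particular, she accepts $\delta_e$ if and only if $w_i=e$. Consider the equations
$$R(\mathcal A\cup\mathcal D,P_w)=R(\mathcal A,P_w)\times\prod_{e\in W}R(\pm\delta_e,P_w)\qquad(\mathcal A\in\mathcal F,\ w\in W^n).\tag{1}$$
They involve a constant number of instances, each with a constant number of issues. They can therefore be tested with a constant number of non-adaptive queries. We show that they all hold if and only if $\chi$ is satisfiable.

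Suppose that $\chi$ is satisfiable. Whatever the values of the other atoms, we can give $\delta_e$ either truth value by satisfying $\chi_e$ and choosing $t_e$. So each issue of $\mathcal D$ is independent of all the remaining issues. Splitting them off one at a time gives (1).

Suppose now that $\chi$ is unsatisfiable and that all the equations hold. Each $\delta_e$ is then equivalent to $\alpha_e$, so every complete consistent judgment set accepts exactly one $\delta_e$.

Fix $w$. By (1), every choice of one outcome from each $R(\pm\delta_e,P_w)$ is consistent. If one of these sets had two elements, two such choices would accept different numbers of the $\delta_e$. So they are all singletons, and there is exactly one $e$ with $R(\pm\delta_e,P_w)=\{\{\delta_e\}\}$. Call it $F(w)$.

The restriction of $P_w$ to $\pm\delta_e$ is determined by $\{i\mid w_i=e\}$. By Lemma 1, $F$ is constant or a projection. Moreover, by (1), every member of $R(\mathcal A,P_w)$ is consistent with $\alpha_{F(w)}$. Hence
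$$R(\mathcal A,P_w)=\{\mathcal A(F(w))\}\qquad\text{for all }\mathcal A\in\mathcal F,\ w\in W^n.$$
Every profile on an agenda of $\mathcal F$ is of the form $P_w$. So $R$ agrees with a single dictatorship, or with a single imposed rule, on all the chosen instances. This contradicts their choice. $\square$

**Corollary 1.** Fix $n$ and $\Gamma$, and assume $\mathsf P\ne\mathsf{NP}$. The agenda separable rules $R$ with $\mathrm{Check}(R)$ in polynomial time are exactly the dictatorships and the rules imposed by a polynomial-time computable valuation. The same holds for the resolute agenda separable rules with $\mathrm{Find}(R)$ in polynomial time.

*Proof.* The listed rules are resolute, agenda separable and computable in polynomial time. The converse follows from Theorem 1. If $R$ is imposed by $v$, then for an atom $p$ outside $\Gamma$ we obtain $v(p)$ by applying $R$ to the agenda $\pm p$. Only finitely many atoms occur in $\Gamma$. $\square$

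We next measure how the cost grows as a rule moves away from dictatorship. For the rest of this section, let $\Gamma=\top$. A rule is *unanimous on single issues* if, on a one-issue agenda where all agents agree, their common ballot is the only outcome.

**Definition 2.** An *exception* of $R$ is an instance in which no ballot is an outcome.

**Proposition 1.** Let $R$ be agenda separable and unanimous on single issues.

1. If $R$ has $k\ge1$ exceptions on pairwise disjoint sets of atoms, then $\mathrm{Find}(R)$ cannot be solved in polynomial time with fewer than $k$ calls to a SAT oracle, unless $\mathsf P=\mathsf{NP}$.
2. For $n\ge3$ and every $k\ge1$, some such rule has $k$ such exceptions and can be computed with $k$ calls.
3. If $n\ge3$ and $R$ follows strict majorities on one-issue agendas, then one call to $\mathrm{Find}(R)$ suffices to decide, in polynomial time, the satisfiability of each formula in a list of any length.

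*Proof.* (1) Let $(\mathcal A_j,P_j)$, for $j\le k$, be the exceptions. Let $\chi_1,\dots,\chi_k$ be formulas, renamed to use disjoint sets of new atoms. Let $\beta_j$ be the disjunction, over the ballots $J$ of $P_j$, of the formulas $\bigwedge J$. Put $\psi_j=t_j\wedge(\beta_j\vee\chi_j)$, with $t_j$ new.

Form the agenda $\bigcup_j(\mathcal A_j\cup\pm\psi_j)$. Each agent judges $\mathcal A_j$ as in $P_j$ and accepts every $\psi_j$. We claim that, for every outcome $J$,
$$\chi_j\text{ is satisfiable}\iff\psi_j\in J\text{ and }J\cap\mathcal A_j\text{ is not a ballot of }P_j.$$
If $\chi_j$ is satisfiable, both $\mathcal A_j$ and $\pm\psi_j$ can be split off the agenda. Then $J\cap\mathcal A_j\in R(\mathcal A_j,P_j)$, and $\psi_j\in J$ by unanimity. If $\chi_j$ is unsatisfiable, $\psi_j$ entails $\beta_j$, so the right-hand side contradicts the consistency of $J$.

Suppose that $k-1$ oracle calls suffice. Run the algorithm, within its time bound, on each of the $2^{k-1}$ possible sequences of answers. This gives at most $2^{k-1}$ candidate satisfiability vectors, among them the true one. Output a vector that is not a candidate and apply Fact 1.

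(2) Fix atoms $p_1,\dots,p_k$ and start from $J_1$. For $j=1,\dots,k$, reverse the judgment on $p_j$ if $\pm p_j$ is in the agenda, a strict majority opposes the current judgment, and the result is consistent. This takes at most $k$ calls and respects unanimity. The rule is agenda separable because, for an independent partition, a reversal is consistent if and only if it is consistent within its own part.

For the exceptions, take the issues $\pm p_j,\pm q_j$, with $q_j$ new. Let agent 1 accept both atoms and all others reject both. The outcome $\{\neg p_j,q_j\}$ is not a ballot.

(3) Take $n$ atoms as issues, and let agent $i$ accept only the $i$-th. The outcome rejects them all, so this is an exception. Apply the construction of (1) to as many disjoint copies as there are formulas. $\square$

Lang et al. also mention *syntactically* independent partitions, whose parts have no atom in common. The choice between the two notions of independence turns out to be decisive.

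**Observation 1.** There is a resolute, anonymous, polynomial-time rule that follows strict majorities on one-issue agendas and satisfies the equation of Definition 1 for all syntactically independent partitions.

*Proof.* Join two issues when they share an atom. On each connected component, choose a restricted ballot with least total Hamming distance to the other restricted ballots, as in [10]. Break ties lexicographically and return the union. It is consistent because different components share no atom. Each part of a syntactically independent partition is a union of components. $\square$

## 5 Separability in Binary Aggregation

We now let the issues be $m$ atoms, numbered $1,\dots,m$. The constraint $\Gamma$ is a formula over these atoms only, and it is part of the input. Judgment sets become vectors, and consistency is checked by evaluating $\Gamma$.

An instance is a pair $(X,P)$, where $X\subseteq\{0,1\}^m$ is the set of models of $\Gamma$, called the *feasible set*, and $P=(b_1,\dots,b_n)\in X^n$. A *binary rule* maps $(X,P)$ to a non-empty subset of $X$. To restrict an instance to a set $S$ of issues, we project $X$ and $P$ onto $S$ and renumber the issues in increasing order. A partition is independent when $X$ is the product of its two projections, and agenda separability is defined as before.

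These conventions contain an assumption that Section 4 did not make. The rule sees the constraint only through the feasible set, and the names of the issues only through their order. This holds for all the rules studied in [16], and for their refinements by lexicographic tie-breaking.

Tractable separable rules need not be dictatorial in this setting.

**Proposition 2.** For every $d\ge1$ there is a resolute, agenda separable, polynomial-time binary rule that follows strict majorities on $X=\{0^d,1^d\}$.

*Proof.* Start from $b_1$. A *move* is a non-empty set of at most $d$ issues such that a strict majority opposes the current value of each of them, and reversing them all gives a feasible vector. While there is a move, make the lexicographically first among the smallest ones. Each issue is reversed at most once, so this takes polynomial time. On $\{0^d,1^d\}$ the rule follows strict majorities.

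For an independent partition, any non-empty intersection of a move with one part is itself a move. So the chosen move lies in one part, and it is the move the rule would choose on that part alone. The run is therefore an interleaving of the complete runs on the two parts. $\square$

This rule lets agent 1 decide wherever small steps are unavailable. We show that some agent must have this power.

**Definition 3 (Rigid set).** A set $T$ of issues is *$d$-rigid* in $(X,P)$ if, for every $x\in X$ and every agent $j$, the vectors $x$ and $b_j$ differ either on no issue of $T$ or on at least $d$ issues of $T$.

Any $d$ issues that are equivalent under $\Gamma$ form a $d$-rigid set, whatever the rest of the agenda. If distinct feasible vectors are always at Hamming distance at least $d$, the whole agenda is $d$-rigid. A union of $d$-rigid sets is $d$-rigid, so there is a largest one, which we denote by $T_d(X,P)$.

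**Theorem 2.** Assume rETH. Let $R$ be an agenda separable binary rule such that $\mathrm{Find}(R)$ is solvable in randomised polynomial time. Then there are an agent $c$ and an integer $d$ such that every instance $(X,P)$ has an outcome that agrees with $b_c$ on $T_d(X,P)$.

In particular, if $R$ is resolute, agent $c$ decides every issue that occurs in at least $d$ equivalent copies. For $n\ge3$, Proposition 2 shows that no single $d$ works for all rules.

To prove the theorem we hide an instance among many decoy issues, at positions that encode a satisfying assignment. We use two known ideas: encoding a witness so that a few symbols determine it [12], and representing $\ell$ bits by one position among $2^\ell$ [1].

**Lemma 2.** Let $R$ be an agenda separable binary rule. Fix an instance $(X,P)$ and a $d$-rigid set $T$ such that no outcome agrees on $T$ with any ballot. Given a formula $\chi$ on $N$ variables, with $N$ sufficiently large, one can construct in time $2^{2N/d}\,\mathrm{poly}(N+|\chi|)$ an instance $(X^*,P^*)$, with a formula for $X^*$, and a set $T^*$ of its issues such that:

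- (a) if $\chi$ is unsatisfiable, every vector of $X^*$ agrees on $T^*$ with some ballot;
- (b) if $\chi$ has exactly one model, no outcome agrees on $T^*$ with any ballot.

*Proof.* **Construction.** Note that $T\ne\emptyset$. Let $\ell=\lceil N/d\rceil$ and $M=2^\ell$, and assume $M\ge\max(m,2)$. Pad $\chi$ to $d\ell$ variables by requiring the added variables to be false.

Let $K$ be the field with $M$ elements, represented by $\ell$-bit vectors. An irreducible polynomial defining it can be found by exhaustive search in time $M^2\,\mathrm{poly}(\ell)$. Read an assignment $w\in\{0,1\}^{d\ell}$ as the coefficients of a polynomial $f_w$ over $K$ of degree less than $d$. Fix distinct elements $a_i\in K$, for $i\in T$.

Keep the issues outside $T$. Replace each $i\in T$, at its place in the order, by a block of $M$ issues $(i,s)$, for $s\in K$. These blocks form $T^*$. In $P^*$, agent $j$ gives the value $b_j(i)$ to the whole block of $i$ and keeps her values outside $T$.

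For $x\in X$, an agent $j$ and an assignment $w$, define the vector $z(x,j,w)$ as follows. It has value $x(i)$ at each $i\notin T$. At $(i,s)$ it has value $x(i)$ if $s=f_w(a_i)$, and value $b_j(i)$ otherwise. Let
$$D(x,j)=\{i\in T\mid x(i)\ne b_j(i)\},$$
$$X^*=\{z(x,j,w)\mid D(x,j)=\emptyset\ \text{ or }\ w\models\chi\}.$$
When $D(x,j)$ is empty, $z(x,j,w)$ does not depend on $w$ and agrees on $T^*$ with the new ballot of $j$. Taking $x=b_j$ shows that the new ballots are feasible. Property (a) also follows.

**Property (b).** Let $w$ be the only model of $\chi$. Then $X^*=\{z(x,j,w)\mid x\in X,\ j\le n\}$. Let $S$ consist of the issues outside $T$ and the issues $(i,f_w(a_i))$, for $i\in T$. The restriction of $z(x,j,w)$ to $S$ is $x$, and its restriction to the other issues depends only on $j$. So $S$ and its complement form an independent partition, and the instance restricted to $S$ is $(X,P)$.

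By agenda separability, every outcome restricts on $S$ to a member of $R(X,P)$. It therefore differs from each ballot somewhere on $S\cap T^*$.

**A formula for $X^*$.** We take a disjunction over the constantly many pairs $(x,j)$. If $D=D(x,j)$ is empty, the disjunct describes a single vector. Otherwise $|D|\ge d$, by rigidity. The disjunct then first states that:

- the issues outside $T$ have their values in $x$;
- for $i\in T\setminus D$, the whole block of $i$ has value $b_j(i)$;
- for $i\in D$, exactly one issue $(i,s_i)$ of the block differs from $b_j(i)$.

This takes $O(M^2)$ literals. Under these conditions, each bit of $s_i$ is expressed by a disjunction of $M/2$ literals.

Choose $d$ members of $D$. There is exactly one $w$ with $f_w(a_i)=s_i$ for these $d$ indices. By Lagrange interpolation, each bit of $w$ is a fixed parity of the $d\ell$ bits of the chosen $s_i$. The same holds for each bit of each $f_w(a_i)$. A parity of $d\ell$ formulas can be written with $O((d\ell)^2)$ occurrences of them.

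We can therefore add the conditions that $f_w(a_i)=s_i$ for all $i\in D$ and that $w\models\chi$. They take size $M\,\mathrm{poly}(N+|\chi|)$ and need no auxiliary atoms. The disjunct now defines exactly $\{z(x,j,w)\mid w\models\chi\}$. Since $M\le2\cdot2^{N/d}$, the time bound follows. $\square$

*Proof of Theorem 2.* Suppose that $\mathrm{Find}(R)$ is solved in time $O(s^k)$ on inputs of size $s$, with $k\ge1$. Let $\varepsilon$ be given by rETH, and choose $d>2k/\varepsilon$.

We first show that every instance has an outcome that agrees with *some* ballot on its largest $d$-rigid set. Otherwise, fix a counterexample. Given a 3-CNF formula $\varphi$ on $N$ variables, obtain $\chi$ on the same variables from Fact 2, apply Lemma 2, and run the algorithm. Accept if it returns a feasible vector that agrees with no ballot on $T^*$.

By (a), we never accept an unsatisfiable $\varphi$. By (b), we accept a satisfiable $\varphi$ with probability $\Omega(1/N)$. Repeating the test $O(N)$ times decides 3-SAT with bounded error in time $2^{2kN/d}\,\mathrm{poly}(N)$. This contradicts rETH.

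We now show that one agent works for all instances. Suppose that for each agent $j$ there is an instance $I_j$ in which no outcome agrees with her ballot on $T_d(I_j)$. Place $I_1,\dots,I_n$ side by side, taking the product of the feasible sets and concatenating the ballots. The union of the sets $T_d(I_j)$ is $d$-rigid in this instance, so some outcome agrees on it with the ballot of some agent $j$. By agenda separability, this outcome restricts to an outcome of $I_j$, a contradiction. $\square$

For two standard axioms, a weaker hypothesis and simpler constraints are enough. Call a binary rule *majority-preserving* if, whenever every issue has a strict majority and the resulting vector is feasible, this vector is the only outcome.

**Theorem 3.** Let $R$ be an agenda separable binary rule such that either

- (a) $n\ge3$ and $R$ is majority-preserving, or
- (b) $n\ge2$ and $R$ is resolute and anonymous.

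If $\mathrm{Find}(R)$ is solvable in randomised polynomial time, even just for CNF constraints with at most $10n$ literals per clause, then $\mathsf{NP}=\mathsf{RP}$. Conversely, if $\mathsf{NP}=\mathsf{RP}$, some resolute, anonymous, majority-preserving and agenda separable binary rule is computable in randomised polynomial time.

*Proof.* Let $E=\{e_1,\dots,e_n\}$ be the set of unit vectors of $\{0,1\}^n$. In case (a), let $X=E\cup\{0^n\}$ and $b_j=e_j$. In case (b), let $X=E\times E$ and $b_j=(e_j,e_{j+1})$, with indices modulo $n$. For $r\ge1$, let $I_r$ be the instance obtained by replacing every feasible vector and every ballot by its $r$-fold repetition.

We first show that no outcome of $I_r$ is a ballot. In case (a), the only outcome is the zero vector. In case (b), the issues coming from the two factors $E$ form an independent partition. The two restricted instances have the same feasible set, and their profiles differ by a permutation of the agents. They therefore have the same outcome. So the outcome of $I_r$ repeats some $(e_k,e_k)$, which is not a ballot.

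Let $\chi$ be a 3-CNF formula on $N$ variables. Take blocks of issues $u,u_1,\dots,u_N,v$, each as long as a vector of $X$, and impose the following conditions:

- $u\in X$ and $v\in\{b_1,\dots,b_n\}$;
- for each $k$, either $u_k=u$ or $u_k=v$;
- for each clause of $\chi$, either $u=v$, or the clause is true when variable $k$ is read as the statement $u_k=u$.

Each condition involves at most five blocks, hence at most $10n$ atoms, and has a CNF of constant size. Agent $j$ gives the value $b_j$ to every block.

If $\chi$ is unsatisfiable, then $u=v$ in every feasible vector, so the feasible vectors are exactly the ballots.

Suppose that $\chi$ has exactly one model $w$. Let $S$ consist of $u$ and the blocks $u_k$ with $w_k=1$. The feasible vectors are exactly those that repeat some $x\in X$ on $S$ and some $b_j$ outside $S$. So $S$ and its complement form an independent partition, and the restriction to $S$ is an instance $I_r$. By agenda separability, no outcome is a ballot.

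Accepting when the algorithm returns a feasible vector other than a ballot, and using Fact 2, we obtain $\mathsf{NP}=\mathsf{RP}$.

For the converse, take the sequential majority rule [17]. It goes through the issues in order and gives each its majority value, or $0$ in case of a tie, unless the earlier decisions force the other value. It is resolute, anonymous and majority-preserving. It is agenda separable because decisions in one part of an independent partition force nothing in the other. It needs $m$ satisfiability tests, which take randomised polynomial time if $\mathsf{NP}=\mathsf{RP}$. $\square$

Agenda separability is the cause of this hardness. Without it, one can return the majority vector when it is defined and feasible, and the lexicographically first ballot otherwise. This rule is resolute, anonymous and majority-preserving, and it runs in polynomial time.

## 6 Discussion

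As an axiom, agenda separability is much weaker than independence. For resolute polynomial-time rules on arbitrary formula agendas, however, it leaves only dictatorial and imposed rules, unless $\mathsf P=\mathsf{NP}$. For binary rules, under rETH, it still gives one agent control of every sufficiently rigid set of issues. All our lower bounds also apply to overlapping agenda separability, which is stronger [16].

These results do not conflict with the computational gain described in [16], which comes from decompositions that are visible in the syntax. The cost comes from having to respect decompositions that are hard to find. By Observation 1, a designer who needs a polynomial-time rule can still require separability for syntactically independent partitions, at least when there is no integrity constraint.

For irresolute rules, the choice of computational problem matters. The rule that returns all consistent judgment sets is agenda separable, and one of its outcomes is trivial to find. So Theorem 1 does not extend to $\mathrm{Find}(R)$ for all irresolute rules, although Proposition 1, Theorem 2 and Theorem 3(a) do cover that problem.

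We leave two questions open. Does Theorem 2 have an analogue for binary rules that may depend on the syntax of the constraint? And is there a resolute, anonymous, majority-preserving and agenda separable rule that needs only one round of parallel SAT calls? The sequential majority rule makes its calls adaptively, while Proposition 1 shows only that many calls are needed.
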